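# A Potential Function and Uniform Convergence Bounds for Monotone Affine Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the convergence of splitting methods for monotone affine variational inequalities, without assuming symmetry. The constants depend only on the matrices and the fixed parameters of the method, not on the vectors in the data or the starting point. The methods covered include the proximal point, primal-dual hybrid gradient, Douglas–Rachford and forward-backward-forward iterations. The key fact is that a piecewise affine monotone operator is cyclically monotone up to a constant $\gamma$ times the area enclosed by its residuals. This supplies a substitute for the missing objective function. For a solvable problem with initial error $D$, the $k$th step is $O((1+\gamma)D/k)$, whereas general monotone theory gives only $O(D/\sqrt k)$. The whole trajectory has length $O((1+\gamma+\sqrt{\nu})D)$, where $\nu$ is essentially the number of constraints times the logarithm of a Hoffman constant. For the proximal point method and every skew-symmetric matrix with $\gamma\ge1$, the linear dependence on $\gamma$ is exact. The step estimate extends to unsolvable problems.

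## 1. Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix, possibly nonsymmetric, and let $A$ be an $m\times n$ matrix. Our subject is the problem of finding $\bar x\in X$ with

$$(x-\bar x)^T(M\bar x+q)\ge 0\quad \forall x\in X:=\{x\mid Ax\ge b\}\ne\emptyset. \tag{1.1}$$

Sign constraints, if present, are included in $A$. The solutions are the zeros of the natural residual

$$r(x):=x-\Pi_X(x-Mx-q), \tag{1.2}$$

where $\Pi_X$ is the orthogonal projection on $X$. Luo and Tseng [17] showed that $\|r(x)\|$ bounds the error locally, and in [18] they characterized, within a class of monotone problems, when it does so globally. Mangasarian [19] obtained a global bound for every solvable problem by inserting a factor that grows with $x$. He deduced global linear convergence of regular splitting methods for symmetric $M$.

The rate in such a theorem necessarily depends on the vectors in the data and on the starting point. For $M=0$, $X=R_+$ and $q>0$, the proximal point iterates $(x^0-kq)_+$ move at constant speed for about $x^0/q$ steps. Later linear rates for linear programs [3, 16] likewise involve instance-dependent constants; see [29] for a survey and a probabilistic analysis. We ask what can be guaranteed from the matrices alone.

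Write $D$ for the initial distance to the solution set. For symmetric $M$ there is an objective function, and the proximal point residual is at most $D/k$ [10]. Without symmetry, the known uniform estimate for the last iterate has order $D/\sqrt k$ [4, 6]. That order is optimal when the matrix may vary with $k$ [8, 9], and order $1/k$ has been reached by changing the method, for example by anchoring [15].

We show that for fixed matrices the unmodified methods already have order $1/k$, and we identify the constant. For $\alpha\subseteq\{1,\dots,m\}$ let $P_\alpha$ be the orthogonal projector on $\ker A_\alpha$, and put

$$\Gamma:=\max_\alpha\ \tfrac12\bigl\|R_\alpha^\dagger-(R_\alpha^\dagger)^T\bigr\|,\qquad R_\alpha:=P_\alpha MP_\alpha . \tag{1.3}$$

Thus $\Gamma=0$ when $M$ is symmetric. For the proximal point method with unit step and any solvable problem (1.1), our results read

$$\|x^k-x^{k-1}\|\le \sqrt{1+\Gamma^2}\;\frac Dk,\qquad \sum_{k\ge1}\|x^k-x^{k-1}\|\le\bigl(240(1+\Gamma)+6\sqrt\nu\,\bigr)D. \tag{1.4}$$

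Here $\nu=(m+1)\log_2(64(m+1)\kappa^2)$, and $\kappa$ is a Hoffman constant determined by $M$ and $A$. For every skew-symmetric $M$ with $\Gamma\ge1$, neither bound can have a constant of smaller order than $\Gamma$. A term of order $\sqrt m$ is also needed in the second bound.

The length bound appears to be new even for symmetric $M$. The known bounds for descent methods on convex functions are exponential in $n$, or involve a growth constant that here depends on $q$ and $b$, or concern special classes such as unconstrained quadratics [5, 12, 20].

Our main tool is Theorem 3.1, a quantitative substitute for cyclic monotonicity. Its closest precedents are two facts: the singular part of the derivative of a monotone map is symmetric [1], and nonexpansive piecewise constant systems are gradient systems [24]. For linear iterations, bounded variation of products is studied in [11, 28].

Section 2 puts the methods in a common form. Section 3 constructs the potential and proves the step estimate, with or without solvability. Section 4 treats trajectory length, global linear convergence and sharpness. Section 5 lists what remains open.

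Our notation is as follows. The norm $\|\cdot\|$ comes from an inner product $\langle\cdot,\cdot\rangle$ on $R^n$, which is the Euclidean one unless another is named. The norms of $M$, $H$ and other data matrices are Euclidean operator norms. The matrix $A_\alpha$ consists of the rows of $A$ indexed by $\alpha$, and $\dagger$ denotes the Moore–Penrose inverse. The area of the parallelogram spanned by $p$ and $p'$ is $\|p\wedge p'\|$. It is at most $\|p\|\|p'\|$ and at most $\|p\|\|p-p'\|$.

## 2. Preliminary Background: Splitting Methods as Piecewise Affine Maps

Let $J:R^n\to R^n$, and put $G:=I-J$ and $\mathcal T:=\{(Jz,Gz)\mid z\in R^n\}$. The map $J$ is *firmly nonexpansive* if

$$\langle y-y',g-g'\rangle\ge0\qquad\text{for all }(y,g),(y',g')\in\mathcal T. \tag{2.1}$$

Equivalently, $\langle z-z',Gz-Gz'\rangle\ge\|Gz-Gz'\|^2$. In that case $J$, $G$ and $I-\rho G$ for $0\le\rho\le2$ are nonexpansive. We study the iteration

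$$z^k=z^{k-1}-\rho\,G(z^{k-1}),\qquad 1\le\rho<2. \tag{2.2}$$

The iteration of any averaged nonexpansive map can be written this way.

A continuous map is *piecewise affine* if $R^n$ is a finite union of full-dimensional polyhedra on each of which the map is affine. If $J$ is firmly nonexpansive and piecewise affine, we call the linear parts $G_i$ of $G$ its *slopes*. Let $\gamma=\gamma(J)$ be the least number such that

$$|\langle u,G_iu'\rangle-\langle u',G_iu\rangle|\le2\gamma\|G_iu\|\,\|G_iu'\|\qquad\forall u,u',i. \tag{2.3}$$

This number is finite. Indeed, each $G_i$ is monotone, so $G_iu=0$ implies $\langle u,G_iu'\rangle=0$ for all $u'$. The left side of (2.3) therefore depends only on $G_iu$ and $G_iu'$.

To keep track of how constants depend on the data, we use complementarity variables. Let $L$ be a subspace of vectors $w=(y,g,\xi,\sigma)\in R^{n+n+m+m}$ such that

$$\langle y,g\rangle+\xi^T\sigma\ge0\qquad\forall w\in L. \tag{2.4}$$

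Call $w$ *complementary* if $\xi\ge0$, $\sigma\ge0$ and $\xi^T\sigma=0$. We say that $J$ is *represented on $L$* if, for some vector $a$, the set $\mathcal T$ consists of the $(y,g)$ parts of the complementary points of $a+L$. Put $L_\alpha:=\{w\in L\mid\sigma_i=0\text{ for }i\in\alpha,\ \xi_i=0\text{ for }i\notin\alpha\}$.

**2.1 Lemma** (Constants of a representation) *Let $J:R^n\to R^n$ be represented on $L$.*

*(i) $J$ is firmly nonexpansive and piecewise affine. Moreover $\gamma(J)\le\gamma(L)<\infty$, where $\gamma(L)$ is the least number such that*

$$|\langle y,g'\rangle-\langle y',g\rangle|\le2\gamma(L)\|g\|\|g'\|\qquad\forall\alpha,\ \forall w,w'\in L_\alpha .$$

*(ii) There is a constant $\kappa=\kappa(L)\ge1$ with the following property. Let $\ell(w)=g$ or $\ell(w)=y+g$. For every $w\in R^{2n+2m}$ there is $w^\circ\in L$ with $\ell(w^\circ)=0$ such that each component of $(\xi^\circ,\sigma^\circ)$ lies between $0$ and the corresponding component of $(\xi,\sigma)$, and*

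$$\|w-w^\circ\|\le\kappa\bigl(\operatorname{dist}(w,L)+\|\ell(w)\|\bigr). \tag{2.5}$$

**Proof** (i) The difference of two complementary points satisfies $\xi_i\sigma_i\le0$ for every $i$. Hence (2.4) gives (2.1). The graph of $J$ is a union of convex polyhedra, one for each $\alpha$, so $J$ is piecewise affine. Taking differences within a full-dimensional piece shows that each slope has an $\alpha$ for which every $(u-G_iu,G_iu)$ is the $(y,g)$ part of a vector in $L_\alpha$. Thus $\gamma(J)\le\gamma(L)$.

On $L_\alpha$ the quadratic form $\langle y,g\rangle$ is nonnegative. If $w\in L_\alpha$ has $g=0$, the form vanishes at $w$, so $\langle y,g'\rangle=0$ for all $w'\in L_\alpha$. Finiteness follows as it did for (2.3).

(ii) Hoffman's theorem [14] says that the distance from a point to a nonempty polyhedron is at most a constant times its constraint violation, with a constant depending only on the constraint matrix. The conditions on $w^\circ$ form a linear system whose matrix depends only on $L$ and $\ell$. This system is satisfied by $0$, and $w$ violates only the equations $w^\circ\in L$ and $\ell(w^\circ)=0$. ∎

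We next check that the usual methods fit this description. Method (a) below is the regular splitting $M=(M+H)+(-H)$.

**2.2 Proposition** (Three families of methods) *Each of the following maps is represented on a subspace $L$ that does not depend on $q$ or $b$. In each case $G$ has a zero if and only if (1.1) is solvable.*

*(a) (Proximal splitting) Let $H$ be symmetric positive definite, and use the inner product $x^THx'$. Let $Jz$ solve (1.1) with $Mx+q$ replaced by $Mx+q+H(x-z)$. Then $\gamma\le\|H\|\Gamma$.*

*(b) (Forward-backward-forward method [26]) Scale $M$ and $q$ so that $\|M\|\le\frac12$, and let $G=\frac23(I-M)r$. For $\rho=\frac32$, iteration (2.2) is $z^k=z^{k-1}-(I-M)r(z^{k-1})$. Here $\gamma\le\frac32\Gamma+3$.*

*(c) (Douglas–Rachford method [7]) Let $Jz=z-x+u$, where $x=\Pi_Xz$ and $u=(I+M)^{-1}(2x-z-q)$.*

*The zeros of $G$ are the solutions of (1.1) in (a) and (b), and their projections on $X$ are the solutions in (c).*

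**Proof** The statements about zeros follow directly from the definitions. Since $R_\alpha$ is positive semidefinite, $\ker R_\alpha=\ker R_\alpha^T$. Hence (1.3) gives

$$|u^TMu'-u'^TMu|\le2\Gamma\|P_\alpha Mu\|\,\|P_\alpha Mu'\|\qquad\forall u,u'\in\ker A_\alpha \tag{2.6}$$

in the Euclidean norm. In each case below, $L$ is defined by the displayed equations with $q=0$ and $b=0$.

(a) The Karush–Kuhn–Tucker conditions are

$$Hg=My+q-A^T\xi,\qquad\sigma=Ay-b,$$

with $(\xi,\sigma)$ complementary. On $L$ we have $y^THg+\xi^T\sigma=y^TMy\ge0$. On $L_\alpha$ we have $y\in\ker A_\alpha$, $y^THg'=y^TMy'$ and $P_\alpha My=P_\alpha Hg$. Also $(Hg)^THg\le\|H\|\,g^THg$. Now apply (2.6).

(b) Write $r=r(z)$ and $u=z-r$. The projection conditions, with the multiplier rescaled, are

$$g=\tfrac23(I-M)r=\tfrac23(Mu+q)-A^T\xi,\qquad\sigma=Au-b,\qquad y=u+r-g.$$

On $L$ we have $\langle y,g\rangle+\xi^T\sigma=\frac23u^TMu+\langle r-g,g\rangle$. The last term is nonnegative because

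$$2\langle r,(I-M)r\rangle=\|(I-M)r\|^2+\|r\|^2-\|Mr\|^2\ge\tfrac43\|(I-M)r\|^2 .$$

On $L_\alpha$,

$$\langle y,g'\rangle-\langle y',g\rangle=\tfrac23\bigl(u^TMu'-u'^TMu\bigr)-\tfrac23\bigl(r^TMr'-r'^TMr\bigr),$$

while $\|P_\alpha Mu\|\le\frac32\|g\|$ and $\|r\|\le3\|g\|$. By (2.6), the right side is at most $(3\Gamma+6)\|g\|\|g'\|$ in absolute value.

(c) The defining equations are

$$z-x=-A^T\xi,\quad\sigma=Ax-b,\quad g=x-u=Mu+q+(z-x),\quad y=u+(z-x).$$

On $L$ they give $\langle y,g\rangle=u^TMu+\langle z-x,x\rangle=u^TMu-\xi^T\sigma$. ∎

In (a), the choice $H=I$ is the proximal point method. For symmetric $M$, the choice $H=I/\lambda-M$ with $\lambda\|M\|<1$ is gradient projection. For the linear program $\min\{c^Tu\mid Wu\ge f,\ u\ge0\}$, take $A=I$, $b=0$, $q=(c,-f)$ and

$$M=\begin{pmatrix}0&-W^T\\W&0\end{pmatrix},\qquad H=\begin{pmatrix}I/\tau&W^T\\W&I/\tau\end{pmatrix},\qquad\tau\|W\|<1. \tag{2.7}$$

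Then (a) is the primal-dual hybrid gradient method [13].

## 3. A Potential Function and the Rate of the Residual

Throughout this section $J$ is any firmly nonexpansive piecewise affine map and $\gamma=\gamma(J)$. The inverse of $G$ may have jumps and vertical pieces. The point of the next proof is that these contribute nothing to its circulation around a closed curve.

**3.1 Theorem** (Cyclic monotonicity up to area) *Let $(y_j,g_j)\in\mathcal T$ for $j=0,\dots,l$, with $(y_l,g_l)=(y_0,g_0)$. Then for every $v\in R^n$,*

$$\sum_{j=0}^{l-1}\langle g_j-v,\,y_{j+1}-y_j\rangle\le\gamma\sum_{j=0}^{l-1}\|(g_j-v)\wedge(g_{j+1}-v)\|. \tag{3.1}$$

**Proof** Fix $\mu>0$. The map $G_\mu:=G+\mu I$ is Lipschitz and strongly monotone, so it is a bijection with a Lipschitz inverse. Writing $\Delta$ for the difference between two points, we have

$$\|\Delta G_\mu\|^2=\|\Delta G\|^2+2\mu\langle\Delta G,\Delta z\rangle+\mu^2\|\Delta z\|^2\le(1+2\mu)\langle\Delta G_\mu,\Delta z\rangle .$$

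Hence $S:=G_\mu^{-1}-(1+2\mu)^{-1}I$ is monotone and Lipschitz.

Almost everywhere, the derivative $S'$ equals $(G_i+\mu I)^{-1}-(1+2\mu)^{-1}I$ for some slope $G_i$. Let $p=(G_i+\mu I)u$ and $p'=(G_i+\mu I)u'$. Monotonicity of $G_i$ gives $\|G_iu\|\le\|p\|$ and $\|G_iu'\|\le\|p'\|$. By (2.3),

$$|\langle S'p,p'\rangle-\langle S'p',p\rangle|=|\langle u,G_iu'\rangle-\langle u',G_iu\rangle|\le2\gamma\|p\|\|p'\|.$$

The left side is unchanged when a multiple of $p$ is added to $p'$. It is therefore at most $2\gamma\|p\wedge p'\|$. This bound does not depend on $\mu$.

Define the line integral $[p,p']:=\int_0^1\langle S(p+t(p'-p)),p'-p\rangle\,dt$. We claim that

$$\bigl|[v,p]+[p,p']+[p',v]\bigr|\le\gamma\|(p-v)\wedge(p'-v)\|. \tag{3.2}$$

For smooth $S$ this is Green's formula on the triangle $\{v+s(p-v)+t(p'-v)\mid s,t\ge0,\ s+t\le1\}$, whose parameter domain has area $\frac12$. Mollification preserves the bound on the skew part of $S'$ and converges uniformly. Thus (3.2) holds for our $S$.

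Put $z_j=y_j+g_j$ and $p_j=G_\mu z_j$. Monotonicity of $S$ gives $[p,p']\ge\langle S(p),p'-p\rangle$. When (3.2) is summed around the closed polygon, the integrals along segments from $v$ cancel. Therefore

$$\sum_j\langle S(p_{j+1}),p_j-p_{j+1}\rangle\le\sum_j[p_{j+1},p_j]\le\gamma\sum_j\|(p_j-v)\wedge(p_{j+1}-v)\|.$$

As $\mu\to0$ we have $p_j\to g_j$ and $S(p_j)=z_j-p_j/(1+2\mu)\to y_j$. The left side tends to $\sum_j\langle y_{j+1},g_j-g_{j+1}\rangle$. Summation by parts around the cycle turns this into the left side of (3.1). ∎

Rockafellar's construction [22] of a convex function from a cyclically monotone relation now applies, with an area correction.

**3.2 Theorem** (Potential function) *Fix $(y^*,v)\in\mathcal T$. There is a function $\phi:\mathcal T\to R$ such that, for all $(y,g),(y',g')\in\mathcal T$,*

$$0\le\phi(y,g)\le\langle g-v,y-y^*\rangle, \tag{3.3}$$

$$\phi(y',g')\ge\phi(y,g)+\langle g-v,y'-y\rangle-\gamma\|(g-v)\wedge(g'-v)\|. \tag{3.4}$$

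**Proof** Let $\phi(y,g)$ be the supremum of

$$\sum_{j=0}^{l-1}\Bigl(\langle g_j-v,y_{j+1}-y_j\rangle-\gamma\|(g_j-v)\wedge(g_{j+1}-v)\|\Bigr)$$

over all finite chains in $\mathcal T$ from $(y_0,g_0)=(y^*,v)$ to $(y_l,g_l)=(y,g)$. The chain with one link has value $0$. Closing any chain at $(y^*,v)$ adds the term $\langle g-v,y^*-y\rangle$, and by (3.1) the resulting total is nonpositive. This proves (3.3). Appending a link to a chain proves (3.4). ∎

The range of $G$ is a finite union of polyhedra, so it is closed. It is also convex, since the range of a maximal monotone map has convex closure [23, Theorem 12.41]. From now on $v$ is its element of least norm. Thus

$$\langle v,g-v\rangle\ge0\qquad\text{for all }g\text{ in the range of }G. \tag{3.5}$$

For the methods of Proposition 2.2, $v=0$ exactly when (1.1) is solvable. Put

$$D:=\operatorname{dist}\bigl(z^0+\rho v,\ G^{-1}(v)\bigr).$$

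When $v=0$, this is the distance from $z^0$ to the zero set $Z$ of $G$.

**3.3 Theorem** (Uniform $1/k$ rate) *Let $J$ be firmly nonexpansive and piecewise affine. For every $z^0$ and every $k\ge1$, the iterates (2.2) satisfy*

$$\|z^k-z^{k-1}+\rho v\|\le\frac{\sqrt{1+2(\rho-1)\gamma+\gamma^2}}{2-\rho}\cdot\frac Dk\le\frac{1+\gamma}{2-\rho}\cdot\frac Dk. \tag{3.6}$$

**Proof** Choose $z^*\in G^{-1}(v)$ attaining $D$, put $y^*=Jz^*=z^*-v$, and take $\phi$ from Theorem 3.2. For $k\ge1$ set

$$y^k=Jz^{k-1},\quad g^k=Gz^{k-1},\quad h^k=g^k-v,\quad\phi_k=\phi(y^k,g^k),$$

$$\beta_k=\|g^k\|^2-\|v\|^2=\|h^k\|^2+2\langle v,h^k\rangle .$$

For $k\ge2$ let $d^k=g^k-g^{k-1}$. Then $y^k-y^{k-1}=-\rho g^k+(\rho-1)d^k$. Combining (2.1) with the identity $2\langle d^k,g^k\rangle=\beta_k-\beta_{k-1}+\|d^k\|^2$ gives

$$\beta_k-\beta_{k-1}\le-\frac{2-\rho}{\rho}\|d^k\|^2. \tag{3.7}$$

Apply (3.4) with $(y,g)=(y^k,g^k)$ and $(y',g')=(y^{k-1},g^{k-1})$. With $\hat\gamma:=\gamma+\rho-1$, this gives

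$$\phi_k-\phi_{k-1}\le-\rho\|h^k\|^2-\rho\langle v,h^k\rangle+\hat\gamma\|h^k\|\|d^k\|. \tag{3.8}$$

Finally let $u^k=z^k+(k+1)\rho v-z^*$, so that $\|u^0\|=D$. We have $u^k=u^{k-1}-\rho h^k$ and $u^{k-1}=(y^k-y^*)+h^k+k\rho v$. By (3.3), for $k\ge1$,

$$\|u^{k-1}\|^2-\|u^k\|^2\ge2\rho\phi_k+\rho(2-\rho)\|h^k\|^2+2k\rho^2\langle v,h^k\rangle. \tag{3.9}$$

All terms on the right are nonnegative by (3.3) and (3.5). Hence

$$\sum_{k\ge1}\|h^k\|^2\le\frac{D^2}{\rho(2-\rho)},\qquad\sum_{k\ge1}\phi_k\le\frac{D^2}{2\rho}. \tag{3.10}$$

We now use a Lyapunov function of the form familiar from convex minimization (see [25]):

$$V_k:=\rho^2k^2\beta_k+2\rho k\phi_k+\|u^k\|^2,\qquad V_0:=D^2.$$

Its increment is

$$\rho^2(k-1)^2(\beta_k-\beta_{k-1})+\rho^2(2k-1)\beta_k+2\rho(k-1)(\phi_k-\phi_{k-1})+2\rho\phi_k+\|u^k\|^2-\|u^{k-1}\|^2,$$

where terms containing the factor $k-1$ are omitted for $k=1$. Insert (3.7)–(3.9). The terms in $\phi_k$ cancel, and so do those in $\langle v,h^k\rangle$. With $t=(k-1)\|d^k\|$, and $t=0$ for $k=1$, what remains is

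$$\begin{aligned}V_k-V_{k-1}&\le-\rho(2-\rho)t^2+2\rho\hat\gamma\|h^k\|t+2\rho(\rho-1)\|h^k\|^2\\&\le\Bigl(\frac{\rho\hat\gamma^2}{2-\rho}+2\rho(\rho-1)\Bigr)\|h^k\|^2 .\end{aligned}$$

Summing and using (3.10), we get

$$V_k\le\frac{\rho(2-\rho)+\hat\gamma^2}{(2-\rho)^2}D^2=\frac{1+2(\rho-1)\gamma+\gamma^2}{(2-\rho)^2}D^2.$$

Since $V_k\ge\rho^2k^2\|h^k\|^2$ and $z^k-z^{k-1}+\rho v=-\rho h^k$, the result follows. ∎

The first bound in (1.4) is the case $H=I$, $\rho=1$. For unsolvable linear programs, (3.6) shows that successive differences approach their limit at rate $1/k$, compared with the rate $1/\sqrt k$ in [2]. Two further cases deserve mention.

**3.4 Corollary** (Natural residual and unimodular linear programs)

*(i) Let (1.1) be solvable and let $\|M\|\le\frac12$. The iterates of Proposition 2.2(b) satisfy*

$$\|r(z^k)\|\le\frac{(16+6\Gamma)D}{k+1}.$$

*(ii) Let $W\ne0$ be totally unimodular, and let $\tau=1/(2\|W\|)$ and $\rho=1$ in (2.7). For all real $c$ and $f$ for which the linear program is solvable, the primal-dual hybrid gradient iterates satisfy*

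$$\|z^k-z^{k-1}\|\le\sqrt3\,\bigl(1+3\|W\|\operatorname{rank}W\bigr)\frac Dk,$$

*where both the step and $D$ are measured in the Euclidean norm.*

**Proof** (i) Use $\|r(z^k)\|\le2\|z^{k+1}-z^k\|$ in (3.6).

(ii) Here $\Gamma$ is the largest reciprocal of a positive singular value of a submatrix of $W$. A submatrix of rank $s$ contains a nonsingular $s\times s$ submatrix. The inverse of the latter has entries in $\{0,\pm1\}$, and hence norm at most $s$. By interlacing, $\Gamma\le\operatorname{rank}W$. The eigenvalues of $H$ lie between $\|W\|$ and $3\|W\|$, so Proposition 2.2(a) and (3.6) give the bound. ∎

## 4. Trajectory Length and Global Linear Convergence

A rate of $1/k$ does not by itself bound the length of the trajectory. We therefore examine the time spent at each size of the residual. In this section $Z\ne\emptyset$, so $v=0$. We assume $D>0$, since otherwise the iterates are constant, and we keep the notation of the proof of Theorem 3.3. Put

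$$\Lambda:=\frac{(1+\gamma)^2}{2-\rho}\ge1,\qquad\epsilon_s:=2^{-s}D\quad(s=0,1,\dots).$$

By (3.7), $\|g^k\|$ is nonincreasing. Also $\|g^1\|\le D$, since $G$ is nonexpansive. *Phase $s$* is the interval of indices $k$ with $\epsilon_s/2<\|g^k\|\le\epsilon_s$. Its number of elements, $N_s$, is finite by (3.10).

**4.1 Lemma** (Duration of phases) *Let $J$ be firmly nonexpansive and piecewise affine, with $Z\neq\emptyset$.*

*(i) $\sum_s\epsilon_s^2(N_s-5\Lambda)_+^2\le8D^2$.*

*(ii) Let $j$ be the first index of phase $s$. If some $\hat z$ satisfies $\|y^j-\hat z\|\le c\,\epsilon_s$ and $\|G\hat z\|\le\epsilon_s/32$, then $N_s\le32c+41\Lambda$.*

**Proof** From (3.8),

$$\phi_{k-1}-\phi_k\ge\frac\rho2\|g^k\|^2-\frac{\hat\gamma^2}{2\rho}\|d^k\|^2.$$

Bound $\|d^k\|^2$ by (3.7) and sum. Since $\rho\ge1$ and $\hat\gamma\le1+\gamma$, we obtain, for $1\le j\le l$,

$$\sum_{k=j+1}^l\|g^k\|^2\le2(\phi_j-\phi_l)+\Lambda\|g^j\|^2. \tag{4.1}$$

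(i) Let $j$ be an index of phase $s$ that is followed by $i$ further indices of that phase. By (4.1) and $\phi\ge0$, we have $\phi_j\ge\epsilon_s^2(i-4\Lambda)_+/8$. Summing over $i=0,\dots,N_s-1$ shows that the sum of $\phi_j$ over the phase is at least $\epsilon_s^2(N_s-1-4\Lambda)_+^2/16$. Now use $\sum_j\phi_j\le D^2/2$ from (3.10).

(ii) Let $l$ be the last index of the phase, and write $i=l-j$ and $\epsilon=\epsilon_s$. The nonexpansive map $I-\rho G$ moves $\hat z$ by at most $\epsilon/16$. Since $\|z^{j-1}-\hat z\|\le(c+1)\epsilon$, it follows that $\|z^{l-1}-\hat z\|\le(c+1+i/16)\epsilon$. Hence

$$\|y^j-y^l\|\le\|z^{j-1}-z^{l-1}\|\le(2c+2+i/16)\epsilon .$$

By (3.4), $\phi_j-\phi_l\le(2c+2+i/16+\gamma)\epsilon^2$. Then (4.1) gives

$$i/4\le4c+4+i/8+2\gamma+\Lambda .$$

Therefore $i\le32c+32+16\gamma+8\Lambda\le32c+40\Lambda$. ∎

The radius of validity of the local error bound [17, 21] depends on $q$ and $b$. The next lemma shows that a relaxed form of that bound holds, with a uniform constant, at all but a bounded number of scales. Counting exceptional scales is in the spirit of Vavasis and Ye [27].

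Let $J$ be represented on $L$, and let $\kappa=\kappa(L)$. Fix a complementary point $w^*=(y^*,0,\xi^*,\sigma^*)$ of $a+L$, and put $t_i=\xi_i^*+\sigma_i^*$. Call $\epsilon>0$ *regular* if no $t_i$ lies in the interval

$$\Bigl(\frac{\epsilon}{32\kappa\sqrt m},\ \kappa\epsilon\Bigr].$$

When $m=0$, every $\epsilon$ is regular.

**4.2 Lemma** (Error bound at regular scales) *Let $(y,g)\in\mathcal T$.*

*(i) If $\kappa\|g\|$ is smaller than every positive $t_i$, then $\operatorname{dist}(y,Z)\le\kappa\|g\|$.*

*(ii) If $\epsilon$ is regular and $\|g\|\le\epsilon$, then some $\hat z$ satisfies $\|y-\hat z\|\le\kappa\epsilon$ and $\|G\hat z\|\le\epsilon/32$.*

**Proof** Let $w=(y,g,\xi,\sigma)\in a+L$ be complementary. Apply Lemma 2.1(ii) to $w-w^*\in L$ with $\ell(w)=g$. This gives $w^\circ\in L$ with $g^\circ=0$ and

$$\|w-w^*-w^\circ\|\le\kappa\|g\|.$$

Since $(\xi_i-\xi_i^*)(\sigma_i-\sigma_i^*)\le0$, we have $\xi_i^\circ\sigma_i^\circ\le0$ for every $i$. By (2.4) these products have a nonnegative sum, so they all vanish.

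Put $\hat w=w^*+w^\circ=(\hat z,0,\hat\xi,\hat\sigma)\in a+L$. Then $\|y-\hat z\|\le\kappa\|g\|$. The components of $(\hat\xi,\hat\sigma)$ lie between those of $w^*$ and $w$, so they are nonnegative.

Suppose that $\hat\xi_i>0$ and $\hat\sigma_i>0$ for some $i$. By symmetry, assume $\sigma_i^*=0$. Then $\sigma_i^\circ>0$, which forces $\xi_i^\circ=0$ and $\sigma_i>0$, and hence $\xi_i=0$. Consequently

$$0<\hat\xi_i=t_i=|\xi_i-\xi_i^*-\xi_i^\circ|\le\kappa\|g\|. \tag{4.2}$$

Under the hypothesis of (i), this is impossible. So $\hat w$ is complementary and $\hat z\in Z$.

Under the hypothesis of (ii), each component appearing in (4.2) is at most $\epsilon/(32\kappa\sqrt m)$. Setting these components to zero gives a complementary vector $\tilde w$ with $\|\tilde w-\hat w\|\le\epsilon/(32\kappa)$. Let $w'\in a+L$ be a complementary point whose $(y,g)$ part is $(J\hat z,G\hat z)$.

The difference $\tilde w-w'$ has $y+g=0$, has $\xi_i\sigma_i\le0$ for every $i$, and lies within $\epsilon/(32\kappa)$ of $L$. Apply Lemma 2.1(ii) to it with $\ell(w)=y+g$. We get $\bar w\in L$ within $\epsilon/32$ of $\tilde w-w'$, with $\bar y=-\bar g$ and $\bar\xi^T\bar\sigma\le0$. By (2.4), $\bar g=0$. The $g$ part of $\tilde w-w'$ is $-G\hat z$, so $\|G\hat z\|\le\epsilon/32$. ∎

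**4.3 Theorem** (Uniform bound on trajectory length) *Let $J$ be represented on $L$, and let $Z\ne\emptyset$. Put $\nu=(m+1)\log_2(64(m+1)\kappa^2)$. For every $z^0$, the iterates (2.2) satisfy*

$$D\le\sum_{k\ge1}\|z^k-z^{k-1}\|\le\Bigl(\frac{240(1+\gamma)}{2-\rho}+6\sqrt\nu\Bigr)D. \tag{4.3}$$

*For the methods of Proposition 2.2, the factor is thus bounded independently of $q$, $b$ and $z^0$.*

**Proof** The length is at most $2\sum_sN_s\epsilon_s$. Put $\theta_s=\epsilon_s(N_s-41\Lambda)_+$. By (3.10), $N_s\epsilon_s^2\le4D^2/(2-\rho)$. Hence

$$N_s\epsilon_s\le\theta_s+\min\Bigl\{41\Lambda\epsilon_s,\ \frac{4D^2}{(2-\rho)\epsilon_s}\Bigr\}.$$

Splitting at the point where the two terms cross leaves two geometric series. The minima therefore sum to at most

$$4\sqrt{\frac{164\Lambda}{2-\rho}}\;D\le\frac{52(1+\gamma)}{2-\rho}D.$$

If $\epsilon_s$ is regular, Lemmas 4.2(ii) and 4.1(ii) give $\theta_s\le32\kappa\epsilon_s$. The regular scales with $\epsilon_s\le D/\kappa$ thus contribute at most $64D$ to $\sum_s\theta_s$.

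We count the other scales. At most $\log_2(2\kappa)$ of the $\epsilon_s$ exceed $D/\kappa$. Each positive $t_i$ makes $\epsilon$ irregular only on $[t_i/\kappa,\ 32\kappa\sqrt m\,t_i)$, and this interval contains at most $\log_2(64\kappa^2\sqrt m)$ of the $\epsilon_s$. So at most $\nu$ scales remain. By Lemma 4.1(i) and the Cauchy–Schwarz inequality, they contribute at most $\sqrt{8\nu}\,D$.

Adding the three contributions and doubling proves the upper bound. The sequence therefore converges, and its limit lies in $Z$. This gives the lower bound. ∎

For rational matrices, Cramer's rule bounds $\log\kappa$ by a polynomial in their bit size. In particular, gradient projection on a solvable convex quadratic program, with a rational step $\lambda$ satisfying $\lambda\|M\|\le\frac12$, travels at most $D$ times a polynomial in the bit size of $M$, $A$ and $\lambda$.

Lemma 4.1 also gives a form of global linear convergence in which the initial travel time and the linear rate are separated.

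**4.4 Theorem** (Global linear convergence) *Let $J$ be firmly nonexpansive and piecewise affine, let $Z\ne\emptyset$, and let $0<\eta<D$. The number of indices $k\geq1$ with $\|g^k\|>\eta$ is at most*

$$\frac{4D}\eta+5\Lambda\Bigl\lceil\log_2\frac D\eta\Bigr\rceil. \tag{4.4}$$

*Suppose in addition that $\operatorname{dist}(y,Z)\le\delta\|g\|$ whenever $(y,g)\in\mathcal T$ and $\|g\|\le\bar\epsilon$, where $\bar\epsilon>0$. Then this number is also at most*

$$\frac{4D}{\bar\epsilon}+(41\Lambda+32\delta)\Bigl\lceil\log_2\frac D\eta\Bigr\rceil. \tag{4.5}$$

*If $J$ is represented on $L$, one may take $\delta=\kappa$ and any $\bar\epsilon>0$ such that $\kappa\bar\epsilon$ is smaller than every positive $t_i$.*

**Proof** The indices in question lie in the phases with $\epsilon_s>\eta$, and there are $\lceil\log_2(D/\eta)\rceil$ such phases. For any $\epsilon>0$, Lemma 4.1(i) gives

$$\sum_{\epsilon_s>\epsilon}(N_s-5\Lambda)_+\le\sqrt8\,D\Bigl(\sum_{\epsilon_s>\epsilon}\epsilon_s^{-2}\Bigr)^{1/2}\le\frac{4D}\epsilon .$$

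Taking $\epsilon=\eta$ proves (4.4). For (4.5), take $\epsilon=\bar\epsilon$, and apply Lemma 4.1(ii) with $\hat z\in Z$ and $c=\delta$ to the phases with $\epsilon_s\le\bar\epsilon$. The last statement is Lemma 4.2(i). ∎

The customary combination of Fejér monotonicity with a local error bound gives a count of order $(D/\bar\epsilon)^2+(1+\delta)^2\log(D/\eta)$. In (4.5) the first term is linear in $D/\bar\epsilon$, and the coefficient of the logarithm can be chosen independently of $q$, $b$ and $z^0$.

We end by showing that the constants have the right order.

**4.5 Proposition** (Sharpness) *Consider the proximal point method, that is, Proposition 2.2(a) with $H=I$ and $\rho=1$.*

*(i) Let $M$ be any skew-symmetric matrix and $A$ any matrix such that $\Gamma\ge1$. There are $q$, $b$ and $z^0$, with (1.1) solvable and $D>0$, such that*

$$\|z^k-z^{k-1}\|\ge\frac\Gamma e\cdot\frac Dk\quad\text{for }k=\lceil\Gamma^2\rceil,\qquad\sum_{k\ge1}\|z^k-z^{k-1}\|\ge2\Gamma D.$$

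*(ii) Let $M=0$ and $A=I$, so that $n=m$, $\gamma=0$, and $\kappa$ can be taken independent of $m$. For each integer $N\ge2$ there are $q$, $b$ and $z^0$, with (1.1) solvable and $D>0$, for which the length is at least $(1-1/N)\sqrt m\,D$. For $m=1$, equality holds in (3.6) at $k=N$.*

**Proof** (i) Let $\alpha$ attain the maximum in (1.3), and put $\omega=1/\Gamma$. The skew-symmetric matrix $R_\alpha$ has an invariant plane in $\ker A_\alpha$ on which it acts as $\omega$ times a quarter turn. Take $b_i=0$ for $i\in\alpha$ and $b_i=-1$ otherwise. Take $q=A_\alpha^T\mathbf 1$, where $\mathbf 1$ is the vector of ones. Then $0$ solves (1.1).

Choose a small $z^0\ne0$ in the invariant plane, and let $z^k=(I+R_\alpha)^{-k}z^0$. These points are feasible, and

$$z^k-z^{k-1}+Mz^k+q=A_\alpha^T\mathbf 1+(I-P_\alpha)Mz^k.$$

The last term is a small vector in the range of $A_\alpha^T$. The right side therefore equals $A_\alpha^T\xi$ for some $\xi\ge0$, so the $z^k$ are the proximal point iterates. They satisfy

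$$\|z^k-z^{k-1}\|=\omega(1+\omega^2)^{-k/2}\|z^0\|,\qquad0<D\le\|z^0\|.$$

For $k=\lceil\Gamma^2\rceil$ we have $\Gamma^2\le k\le2\Gamma^2$, which gives the first inequality. The steps sum to $(1+\sqrt{1+\omega^2})\|z^0\|/\omega\ge2\Gamma D$.

(ii) The subspace $L$ is an orthogonal product of $m$ copies of one fixed subspace, so (2.5) holds with a constant independent of $m$. Take $b=0$, $q_i=N^{-i}$ and $z^0=\mathbf 1$. Then $z^k=(\mathbf 1-kq)_+$ and $D=\sqrt m$. During the steps $N^{i-1}<k\le N^i$, coordinate $i$ moves by $1-1/N$. These ranges of $k$ are disjoint, so the length is at least $m(1-1/N)$. For $m=1$, step $N$ has size $1/N=D/N$. ∎

## 5. Concluding Remarks

The nonsymmetric problem (1.1) has a function that satisfies the subgradient inequality up to an area term, and the coefficient of that term is determined by the matrices. This gives the methods of Proposition 2.2 the same $1/k$ residual order as in convex minimization. Together with an error bound at most scales, it also gives trajectories whose length is comparable to the initial error. The constant $\Gamma$ can be exponentially large in the size of the data, but Proposition 4.5 shows that for skew-symmetric $M$ this reflects the actual behavior of the proximal point method.

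Three questions remain.

1. We do not know whether the logarithmic factor in $\nu$ can be reduced to the point of matching the lower bound of Proposition 4.5(ii).
2. We prove sharpness in $\Gamma$ only for skew-symmetric $M$. In general the symmetric part may damp the rotation that $\Gamma$ measures, and a smaller constant may suffice.
3. Our proofs need an averaged iteration map. They do not cover regular splittings $M=B+C$ with nonsymmetric $C$, such as successive overrelaxation, or the constrained extragradient method with two projections. Theorem 3.2 is a statement about the operator, so it remains available for studying those methods.
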